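# Sharp Finite-Time Bounds for Stochastic Approximation under Heavy Tails and Long Memory, With or Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandak, Yadav, Özgür and Bambos bounded the error of stochastic approximation (SA) for a strongly monotone Lipschitz operator when the noise is either independent and heavy-tailed, or has autocovariance of order $h^{-\delta}$. Both bounds carry the square of the condition number $\kappa$. We determine the sharp bounds, and we allow constraints and discontinuous operators. Under a condition on how well the noise can be predicted, the factor $\kappa^2$ disappears. This condition covers independent heavy-tailed noise, fractional Gaussian noise, and processes with both infinite variance and long memory. When only covariance decay is known, the worst-case mean square error after $k$ steps has order $k^{-\delta}$ for subgradients, $(\kappa/k)^\delta$ for Lipschitz operators, and $k^{-2\delta/(2+\delta)}$ for operators that are Lipschitz only up to an additive constant. Matching lower bounds show that long memory makes the iteration slower for general monotone problems than for convex minimization.

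## I. Introduction

Stochastic approximation (SA) solves an equation $F(x)=0$ by taking small steps along noisy evaluations of $F$ [2], [3]. Most of its finite-time theory concerns noise with finite variance and short memory. Data from networks and markets often violate one or both of these conditions.

Chandak, Yadav, Özgür and Bambos [1] obtained finite-time bounds for each violation separately. Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^d$, let $\kappa=L/\mu$, and take stepsizes of order $1/(\mu k)$. With their explicit constants evaluated, the noise terms in their Theorems 2 and 3 are as follows.

- For independent noise with $p$-th moment at most $\sigma^p$, where $1<p<2$, the bound on $\mathbb E\|x_k-x^*\|^p$ has order $\kappa^2(\sigma/\mu)^pk^{-(p-1)}$.
- For long-range dependent (LRD) noise with autocovariance bounded by $\sigma^2(1+h)^{-\delta}$, where $0<\delta<1$, the bound on $\mathbb E\|x_k-x^*\|^2$ has order $\kappa^2(\sigma/\mu)^2k^{-\delta}$.

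The factor $\kappa^2$ multiplies the number of iterations needed for a given accuracy by $\kappa^{2/(p-1)}$ or $\kappa^{2/\delta}$. The analysis also excludes projections, nonsmooth objectives, and noise that has heavy tails and long memory together.

### A. Our Contributions

We analyze the same iteration, with an optional projection. All our constants are independent of the dimension.

- **Heavy tails and long memory together (Theorem 1).** We bound every available moment of the error in terms of conditional means of the noise. The noise term does not involve $\kappa$, and $F$ may be discontinuous. This removes $\kappa^2$ from the heavy-tailed theorem of [1]. It also gives the $p$-th moment rate $k^{-(p-1-cp)}$ for infinite-variance FARIMA$(0,c,0)$ noise.
- **Covariance decay alone (Theorem 2).** Under a weaker hypothesis than the LRD assumption of [1], we replace $\kappa^2$ by $\kappa^\delta$, and by $1$ for gradients and subgradients. We also obtain a rate for general discontinuous operators.
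- **Matching lower bounds (Theorem 3).** These rates cannot be improved for the iteration, even for noise satisfying the LRD assumption of [1] exactly.

The table lists the resulting mean square errors under LRD noise, with $\mu=\sigma=1$. Every entry in the last two columns is sharp.

| Operator | Bound in [1] | Covariance decay | Prediction decay |
|---|---|---|---|
| Smooth gradient | $\kappa^2k^{-\delta}$ | $k^{-\delta}$ | $k^{-\delta}$ |
| Subgradient | not covered | $k^{-\delta}$ | $k^{-\delta}$ |
| Lipschitz | $\kappa^2k^{-\delta}$ | $\kappa^\delta k^{-\delta}$ | $k^{-\delta}$ |
| Lipschitz up to an additive constant ($\kappa$ fixed) | not covered | $k^{-2\delta/(2+\delta)}$ | $k^{-\delta}$ |

### B. Related Work

Asymptotic results for SA with heavy-tailed or LRD noise appear in [4], and almost sure rates for linear SA appear in [5]. As far as we know, [1] has the best previous finite-time bounds for nonlinear SA under LRD noise. Later concentration results treat martingale or finite-state Markov noise [8], [9]. Projected gradient methods with dependent data have been studied under mixing assumptions [10], [11].

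For stochastic gradient descent (SGD) with infinite-variance martingale noise, rates were obtained in [6], [7]. The martingale case of Theorem 1 uses the same kind of $p$-th power expansion, and we claim no new rate for SGD in that case.

Our proofs draw on several existing ideas. Comparison with a restarted noiseless trajectory underlies the ODE method [3]. It is used for martingale noise in [12], which also builds lower bounds from planar rotations. Assumption 3 is a mixingale condition [13], and our dyadic use of it is related to the partial-sum inequalities of [14] and to stochastic sewing [15]. Lemma 4 is a discrete Young integral estimate [16]. Bechtold and Wichmann [17] combined such integrals with Besov time regularity to solve monotone evolution equations. Lemma 3 is a variant of angle-boundedness [18].

### C. Outline and Notation

Section II states the assumptions on the operator and the stepsizes. Section III gives the results, Section IV reduces them to lemmas, Section V treats two applications, and Section VI lists open questions. The appendices contain the proofs.

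We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The positive constants $C$, $C_p$, $C_\delta$ and $c_\delta$ depend only on their subscripts and may change between lines.

## II. Problem Formulation

Let $\Pi$ be the projection onto a closed convex set $\mathcal X\subseteq\mathbb R^d$. Starting from a deterministic $x_0\in\mathcal X$, we run
$$x_{k+1}=\Pi\big(x_k-\beta_k(F(x_k)+\eta_k)\big).\tag{1}$$

**Assumption 1.** The map $F:\mathcal X\to\mathbb R^d$ is Borel. There are $0<\mu\le L$, $G\ge0$ and $x^*\in\mathcal X$ such that, for all $x,y\in\mathcal X$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|^2\le L^2\|x-y\|^2+G^2,$$
$$q(x):=\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad \|F(x)\|^2\le L^2\|x-x^*\|^2+G^2.$$

The setting of [1] is $\mathcal X=\mathbb R^d$ and $G=0$. There the second line follows from the first, with $x^*$ the zero of $F$. A positive $G$ permits jumps in $F$ and active constraints at $x^*$. We keep the notation $\kappa=L/\mu$.

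**Assumption 2.** The stepsizes satisfy $0<\beta_0\le\mu/L^2$ and $0\le\beta_{k+1}^{-1}-\beta_k^{-1}\le\mu/2$.

We state the bounds in terms of
$$N_k=\frac1{\mu\beta_k}\ge\kappa^2,\qquad \tau_k=\mu\sum_{i<k}\beta_i.$$
Assumption 2 allows constant stepsizes. It also allows $\beta_k=\beta/(k+K_0)$ with $\beta\ge2/\mu$ and $K_0\ge\beta L^2/\mu$, which includes every schedule admitted in [1]. For these schedules, $N_k=(k+K_0)/(\mu\beta)$ and $e^{-\tau_k/2}\le K_0/(k+K_0)$.

## III. Noise Models and Results

### A. Heavy-Tailed Noise with Memory

The first model measures how much of the noise can be predicted $n$ steps ahead.

**Assumption 3 (Prediction decay).** Let $1<p<\infty$. There are a filtration $(\mathcal F_k)_{k\ge0}$ and numbers $\theta_0\ge\theta_1\ge\dots\ge0$ such that $\eta_k$ is $\mathcal F_{k+1}$-measurable and
$$\big\|\mathbb E[\eta_k\mid\mathcal F_{k+1-n}]\big\|_p\le\theta_n\qquad(0\le n\le k+1).$$

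**Theorem 1.** *Let Assumptions 1, 2 and 3 hold. Put $r=\min(p,2)$ and $\Theta(N)=G+\theta_0+\sum_{1\le n\le N}n^{-1/r}\theta_n$. Then, for every $k\ge0$,*
$$\|x_k-x^*\|_p\le e^{-\tau_k/2}\|x_0-x^*\|+\frac{C_p\,\Theta(N_k)}{\mu\,N_k^{1-1/r}}.$$
*For $p\le2$, the constant $C_p$ can be taken to be absolute.*

The proof is in Appendix B. Three cases are of particular interest.

- **Martingale differences with $p\le2$.** Here $\theta_0=\sigma$ and $\theta_n=0$ for $n\ge1$. When $G=0$, the noise contributes $\mathcal O((\sigma/\mu)^pN_k^{-(p-1)})$ to the $p$-th moment. This is [1, Theorem 2] without independence and without $\kappa^2$.
- **Fractional Gaussian noise with Hurst index $H>1/2$.** The moving-average representation [20] gives $\theta_n=\mathcal O(n^{H-1})$ for every $p$. The noise term is $\mathcal O(N_k^{H-1}/\mu)$ in every $L^p$.
- **Linear processes with infinite variance.** Let $\eta_k=\sum_{j\ge0}\psi_j\epsilon_{k-j}$, where the $\epsilon_j$ are independent, centered and bounded in $L^p$ for some $p<2$. Suppose $\psi_j=\mathcal O(j^{c-1})$ with $0<c<1-1/p$, as for FARIMA$(0,c,0)$. Applying Lemma 7 term by term gives $\theta_n^p=\mathcal O(\sum_{j\ge n}|\psi_j|^p)$, so $\Theta(N)=\mathcal O(N^c)$. The noise contributes $\mathcal O(\mu^{-p}N_k^{-(p-1-cp)})$ to the $p$-th moment.

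### B. Long-Range Dependent Noise

The second model places no restriction on predictability and does not require stationarity.

**Assumption 4 (Partial-sum growth).** There are $p\in[2,\infty)$, $\sigma>0$ and $\delta\in(0,1)$ such that
$$\Big\|\sum_{i=m}^{m+n-1}\eta_i\Big\|_p\le\sigma n^{1-\delta/2}\qquad(m\ge0,\ n\ge1).$$

The assumption $|\mathbb E\langle\eta_i,\eta_j\rangle|\le\sigma_0^2(1+|i-j|)^{-\delta}$ of [1] implies this with $p=2$ and $\sigma^2=2\sigma_0^2/(1-\delta)$, by expanding the square.

We call $F$ *composite with parameter $\chi=1+L_0/\mu$* if $F=g'+R$, where $g'$ selects subgradients of a convex function $g:\mathbb R^d\to\mathbb R$, and $R$ is monotone and $L_0$-Lipschitz on $\mathcal X$. Subgradients have $\chi=1$. An $L$-Lipschitz operator has $\chi=1+\kappa$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $k\ge0$.*

*a) If $F$ is composite with parameter $\chi$, then*
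$$\|x_k-x^*\|_p\le e^{-\tau_k/2}\|x_0-x^*\|+\frac{C_\delta}\mu\left[\sigma\Big(\frac\chi{N_k}\Big)^{\delta/2}+\frac G{\sqrt{N_k}}\right].$$

*b) For every $F$,*
$$\|x_k-x^*\|_p\le e^{-\tau_k/2}\|x_0-x^*\|+\frac{C_\delta}\mu\left[\sigma\Big(\frac\kappa{N_k}\Big)^{\delta/2}+\frac{\sigma+G}{N_k^{\delta/(2+\delta)}}\right].$$

The proof is in Appendix B. We regard $\delta$ as fixed and have not optimized $C_\delta$, which diverges as $\delta\to1$.

Since $C_\delta$ does not depend on $p$, the theorem also gives tail bounds. Centered jointly Gaussian noise that satisfies Assumption 4 for $p=2$ satisfies it for every $p\ge 2$ with constant $\sqrt p\,\sigma$. Take $p=\max\{2,\log(1/\epsilon)\}$. By Markov's inequality, with probability at least $1-\epsilon$ the error is at most $e$ times the right-hand side with $\sigma$ replaced by $\sqrt p\,\sigma$.

### C. Lower Bounds

Consider centered noise with covariance
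$$\mathbb E[\eta_i\eta_j^\top]=\sigma^2(1+|i-j|)^{-\delta}\,I/d\qquad(i,j\ge0).\tag{2}$$
Such noise is weakly stationary in the full matrix sense and satisfies the LRD assumption of [1].

**Theorem 3.** *Fix $\delta\in(0,1)$, $\sigma>0$, $L\ge5\mu$, stepsizes satisfying Assumption 2, and a time $K$ with $\tau_K\ge1$. In each case below there are a dimension $d$, centered noise satisfying (2), and an operator satisfying Assumption 1 on $\mathcal X=\mathbb R^d$ with $x^*=0$, such that the stated inequality holds almost surely when $x_0=0$.*

*a) $F(x)=2\mu x$, and $\|x_K\|^2\ge c_\delta(\sigma/\mu)^2N_K^{-\delta}$.*

*b) $G=0$, and $\|x_K\|^2\ge c_\delta(\sigma/\mu)^2(\kappa/N_K)^\delta$.*

*c) $G=3\sigma$, and $\|x_K\|^2\ge c_\delta(\sigma/\mu)^2N_K^{-2\delta/(2+\delta)}$.*

The proof is in Appendix B. For the stepsizes of [1], the condition $\tau_K\ge1$ holds once $K\ge K_0$. Part b) and Theorem 2 therefore identify $\kappa^\delta$ as the exact dependence on the condition number under the hypotheses of [1, Theorem 3].

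These lower bounds concern iteration (1). The instances depend on $K$ and have large dimension, so they rule out better bounds that are uniform over the problem class.

The covariance alone does not determine the rate. Draw $\lambda$ from the Gamma distribution with shape $\delta$ and scale $1$, so that
$$\mathbb E[e^{-\lambda h}]=(1+h)^{-\delta}.\tag{3}$$
Then run a stationary Gaussian AR(1) process with coefficient $e^{-\lambda}$ and covariance $\sigma^2I/d$. This noise satisfies (2), and also Assumption 3 with $p=2$ and $\theta_n^2=\sigma^2(1+2n)^{-\delta}$. By Theorem 1, its mean square rate is $N_k^{-\delta}$ for every operator satisfying Assumption 1.

**Remark 1.** Theorem 1 is also sharp. For $p\le2$, the order $\sigma N_K^{1/p-1}/\mu$ is attained by independent noise. When $\theta_n=\sigma(1+n)^{H-1}$ with $1/r<H<1$, the order $\sigma N_K^{H-1}/\mu$ is attained. Scalar examples are given at the end of Appendix B.

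## IV. Proof Outlines

This section states the lemmas behind the theorems. They are proved in Appendix A.

### A. Why Does Noise Averaging Fall Short?

The method of [1] subtracts a linear average $U_k$ of the noise from $x_k$. It then controls the resulting change in the drift by Lipschitz continuity. This introduces $L$ into the error, and the change need not be small when $F$ has jumps. Subtracting $U_k$ also does not commute with a projection.

We instead estimate the correlation between the noise and the iterate at every dyadic time scale. Monotonicity bounds the motion of the iterate at each scale in terms of these same correlations, and the resulting inequality can be solved.

### B. Proof Technique

Let $T_kx=x-\beta_kF(x)$. Expanding squares and using $\beta_kL^2\le\mu$ gives
$$\begin{aligned}\|T_kx-T_ky\|^2&\le(1-\mu\beta_k)\|x-y\|^2+\beta_k^2G^2,\\ \|T_kx-x^*\|^2&\le(1-\mu\beta_k)\|x-x^*\|^2+\beta_k^2G^2.\end{aligned}\tag{4}$$
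The iteration thus forgets its state at time $m$ over about $N_m$ steps, and it suffices to study one such epoch.

**Lemma 1.** *Let Assumption 2 hold, and let $b\ge0$ be a function with $\sqrt N\,b(N)$ nondecreasing. Suppose that numbers $e_k\ge0$ satisfy*
$$e_{m+n}\le e^{-(\tau_{m+n}-\tau_m)/2}e_m+b(N_m)\qquad(m\ge0,\ 1\le n\le N_m).$$
*Then $e_k\le e^{-\tau_k/2}e_0+15\,b(N_k)$ for all $k$.*

#### 1) Heavy-Tailed Noise with Memory

Define the noiseless trajectory restarted at time $s$ by $y_s^s=x_s$ and $y^s_{k+1}=\Pi T_ky_k^s$. The whole trajectory is $\mathcal F_s$-measurable, so it serves as a prediction of the later iterates.

**Lemma 2.** *Under Assumptions 1, 2 and 3, for all $m\ge0$ and $n\ge1$,*
$$\|x_{m+n}-y^m_{m+n}\|_p\le C_p\,\beta_m\,n^{1/r}\,\Theta(n).$$

#### 2) Long-Range Dependent Noise

Here the argument is pathwise. The following inequality takes the place of smoothness.

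**Lemma 3.** *If $F$ satisfies Assumption 1 and is composite with parameter $\chi$, then $\langle F(x),y-x\rangle\le\chi\,(q(x)+q(y))$ for all $x,y\in\mathcal X$.*

Assumptions 2 and 4 are preserved by time shifts, so we describe the epoch starting at time $0$. Let $N=N_0$ and $1\le n\le N$. Run (1) from $x^*$, that is, set $z_0=x^*$ and $z_{k+1}=\Pi(T_kz_k-\beta_k\eta_k)$. Define
$$S_{s,h}=\sum_{s\le k<\min(s+h,n)}\beta_k\eta_k,\qquad Z_h^2=\frac1h\sum_{s=0}^{n-1}\|S_{s,h}\|^2,\qquad V_0=\frac{G^2}{\mu^2N}+Z_1^2.$$

**Lemma 4.** *Let Assumptions 1 and 2 hold. Let $M\ge1$ be a power of two, and put $Z=Z_1+Z_2+Z_4+\dots+Z_M$. The following hold for every noise sequence.*

*a) If $F$ is composite with parameter $\chi$, then $\|z_n-x^*\|^2\le C\big[(\chi+N/M)Z^2+V_0\big]$.*

*b) For every $F$, $\|z_n-x^*\|^2\le C\big[(\kappa^2M/N+N/M)Z^2+Z\sqrt{MV_0}+V_0\big]$.*

#### 3) Lower Bounds

We first construct a deterministic input that has the required inner products and resonates with $\ell$ rotations at once.

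**Lemma 5.** *In the setting of Theorem 3, put $N=N_K$, and let $\ell\ge1$ be an integer with $25\ell^2\le N$. There are a dimension $d_0$, a skew-symmetric matrix $A$ with $\|A\|\le\ell\mu$, and vectors $\xi_0,\dots,\xi_{K-1}\in\mathbb R^{d_0}$ with $\langle\xi_i,\xi_j\rangle=\sigma^2(1+|i-j|)^{-\delta}$, such that the sequence*
$$u_0=0,\qquad u_{k+1}=u_k-\beta_k\big((2\mu I+A)u_k+\xi_k\big)$$
*satisfies*
$$\|u_K\|^2\ge c_\delta\frac{\sigma^2}{\mu^2}\Big(\frac\ell N\Big)^\delta,\qquad \max_{k\le K}\|(\mu I+A)u_k\|\le\frac\sigma2+\frac\sigma2\,\ell\Big(\frac\ell N\Big)^{\delta/2}.$$

To make the input weakly stationary, we embed it in a random subspace. The possible subspaces are nearly orthogonal, so one nonlinear operator can reproduce the linear dynamics on all of them.

**Lemma 6.** *Let $A$ be skew-symmetric on $\mathbb R^{d_0}$ with $\|A\|\le\ell\mu$, where $\ell\ge1$. There are a dimension $d$, a deterministic operator $F$ on $\mathbb R^d$ that is $\frac32\mu$-strongly monotone and $5\ell\mu$-Lipschitz, and a random linear isometry $P:\mathbb R^{d_0}\to\mathbb R^d$, such that for all $u,v$,*
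$$F(Pu)=P(2\mu I+A)u,\qquad\mathbb E[P]=0,\qquad\mathbb E[Puv^\top P^\top]=\langle u,v\rangle I/d.$$

## V. Applications

### A. SGD for Strongly Convex Optimization

Consider minimizing $g_1+g_2$ over $\mathcal X$. Let $g_1$ be $\mu$-strongly convex with $L_1$-Lipschitz gradient, and let $g_2$ be convex and $G_2$-Lipschitz, both on $\mathbb R^d$. Examples include regularized hinge losses and elastic-net penalties.

Any Borel subgradient selection satisfies Assumption 1 with $L=\sqrt2L_1$ and $G=\sqrt2(2G_2+\|\nabla g_1(x^*)\|)$. It is composite with $\chi=1$. Under covariance decay alone, projected SGD therefore satisfies
$$\mathbb E\|x_k-x^*\|^2\le2e^{-\tau_k}\|x_0-x^*\|^2+\frac{C_\delta}{\mu^2}\Big(\frac{\sigma^2}{N_k^\delta}+\frac{G^2}{N_k}\Big).$$
The leading term has the same order as for the quadratic in Theorem 3a). Conditioning, constraints and nonsmoothness affect only the admissible initial stepsize and the lower-order terms.

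### B. Gradient Play in Strongly Monotone Games

Let $\mathcal X$ be the product of the players' closed convex action sets, and let $F$ stack their negated utility gradients. Suppose $F$ is $\mu$-strongly monotone and $L_1$-Lipschitz on $\mathcal X$. Then Assumption 1 holds at the Nash equilibrium $x^*$, with $L=\sqrt2L_1$ and $G=\sqrt2\|F(x^*)\|$.

Our theorems thus cover projected gradient play, which is simulated in [1] but lies outside the theorems there. Theorem 1 allows feedback that is both bursty and persistent. Theorem 2a) gives the rate $(\kappa/N_k)^\delta$ when only covariances are controlled. Adding Lipschitz convex private costs, smooth or not, does not increase $\chi$.

## VI. Conclusion & Future Work

We have determined the worst-case finite-time error of strongly monotone SA under two descriptions of long memory. Under prediction decay, the rate does not depend on the regularity of the operator, even with infinite variance. Under covariance decay, it depends on how far the operator is from a subgradient. We do not know whether the lower bounds in Theorem 3b) and c) persist in fixed dimension, or for strictly stationary noise with decreasing stepsizes. Multiplicative LRD noise is another natural next case.

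## Appendix A. Proofs from Section IV

### A. Proof for Lemma 1

Assumption 2 gives $N_i\le N_{i+1}\le N_i+\frac12=N_i(1+\mu\beta_i/2)$. Hence
$$N_k/N_m\le e^{(\tau_k-\tau_m)/2}\qquad(m\le k).\tag{5}$$

Partition $[0,k]$ by $m_0=0$ and $m_{j+1}=\min(k,m_j+\lfloor N_{m_j}\rfloor)$. Each epoch increases $\tau$ by at most $1$. Each epoch other than the last has $n\ge N_{m_j}/2$ steps, so it increases $\tau$ by at least $n/(N_{m_j}+n/2)\ge2/5$.

By (5), $b(N_{m_j})\le e^{(\tau_k-\tau_{m_j})/4}b(N_k)$. Iterating the hypothesis therefore gives
$$e_k-e^{-\tau_k/2}e_0\le e^{1/4}b(N_k)\sum_je^{-(\tau_k-\tau_{m_{j+1}})/4}\le e^{1/4}\Big(1+\frac1{1-e^{-1/10}}\Big)b(N_k)\le15\,b(N_k).\qquad\blacksquare$$

### B. Proof for Lemma 2

Write $\Theta=\Theta(n)$. Since $F$ grows at most linearly, all iterates lie in $L^p$. Let $\Lambda$ be the smallest number with $\Lambda\ge\Theta$ and
$$\|x_t-y_t^s\|_p\le\Lambda\beta_m(t-s)^{1/r}\qquad(m\le s\le t\le m+n).\tag{6}$$
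We must show that $\Lambda\le C_p\Theta$.

Fix $s<t$ in this range. We add one coordinate to absorb the term $G$ in (4). Set $\epsilon_k=G\beta_m\sqrt{t-k}$, and define vectors in $\mathbb R^{d+1}$ by
$$D_k=(x_k-y_k^s,\ \epsilon_k),\qquad\hat\eta_k=(\eta_k,0),\qquad Y_{k,l}=(T_ky_k^{k-l}-T_ky_k^s,\ \epsilon_{k+1}).$$
The last of these is defined for $s\le k<t$ and $0\le l\le k-s$.

By (4), $\|Y_{k,0}\|\le\|D_k\|$. Since $\Pi$ is nonexpansive, $\|D_{k+1}\|\le\|Y_{k,0}-\beta_k\hat\eta_k\|$. With $J$ as in Lemma 7, we obtain
$$\|D_{k+1}\|_p^r\le\|D_k\|_p^r+r\beta_m\big|\mathbb E\langle J(Y_{k,0}),\hat\eta_k\rangle\big|+C_p\beta_m^r\theta_0^r.\tag{7}$$

The vector $J(Y_{k,l})$ is $\mathcal F_{k-l}$-measurable. The first $d$ coordinates of $J(Y_{k,k-s})$ vanish, so this vector is orthogonal to $\hat\eta_k$. Telescoping along $l_j=\min(2^j-1,k-s)$ and conditioning gives
$$\mathbb E\langle J(Y_{k,0}),\hat\eta_k\rangle=\sum_{j\ge0:\,2^j\le k-s}\mathbb E\Big\langle J(Y_{k,l_j})-J(Y_{k,l_{j+1}}),\ \mathbb E[\hat\eta_k\mid\mathcal F_{k+1-2^j}]\Big\rangle.$$

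By (4), (6) and $G\le\Lambda$,
$$\|Y_{k,l_j}-Y_{k,l_{j+1}}\|_p\le\|y_k^{k-l_j}-x_k\|_p+\|x_k-y_k^{k-l_{j+1}}\|_p+\beta_mG\le3\Lambda\beta_m2^{(j+1)/r}.$$
Hölder's inequality, Lemma 7 and Assumption 3 now yield
$$\big|\mathbb E\langle J(Y_{k,0}),\hat\eta_k\rangle\big|\le C_p(\Lambda\beta_m)^{r-1}\sum_{2^j\le n}2^{j(1-1/r)}\theta_{2^j}\le C_p(\Lambda\beta_m)^{r-1}\Theta.$$
The last step uses $2^{j(1-1/r)}\theta_{2^j}\le2\sum_{2^{j-1}<i\le2^j}i^{-1/r}\theta_i$.

Sum (7) over $s\le k<t$. Since $\|D_s\|_p^r\le G^r\beta_m^r(t-s)$ and $G,\theta_0\le\Theta\le\Lambda$, we get
$$\|x_t-y_t^s\|_p^r\le C_p\,(t-s)\,\beta_m^r\,\Lambda^{r-1}\Theta.$$
Minimality of $\Lambda$ gives $\Lambda^r\le\max\{\Theta^r,C_p\Lambda^{r-1}\Theta\}$, and hence $\Lambda\le C_p\Theta$. For $p\le2$, every constant used is absolute. $\blacksquare$

### C. Proof for Lemma 3

Let $\varphi(y)=g(y)-g(x^*)+\langle R(x^*),y-x^*\rangle$. Convexity of $g$ and monotonicity of $R$ give $\varphi\le q$.

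We also have $\varphi\ge0$ on $\mathcal X$. Indeed, put $y_t=x^*+t(y-x^*)$ for $0<t<1$. Then
$$0\le\tfrac{1-t}t\,q(y_t)=\langle F(y_t),y-y_t\rangle\le g(y)-g(y_t)+\langle R(y_t),y-y_t\rangle,$$
and the right-hand side tends to $\varphi(y)$ as $t\to0$.

Using convexity and monotonicity once more,
$$\langle F(x),y-x\rangle\le\varphi(y)-\varphi(x)+\langle R(x)-R(x^*),y-x\rangle\le q(y)+\langle R(x)-R(x^*),y-x^*\rangle.$$
The last inner product is at most $L_0\|x-x^*\|\|y-x^*\|\le\frac{L_0}{2\mu}(q(x)+q(y))$. $\blacksquare$

### D. Proof for Lemma 4

Translate so that $x^*=0$. For $y\in\mathcal X$ and $0\le k<n$, nonexpansiveness of $\Pi$ gives
$$\|z_{k+1}-y\|^2-\|z_k-y\|^2\le2\beta_k\langle F(z_k),y-z_k\rangle-2\beta_k\langle\eta_k,z_k-y\rangle+\beta_k^2\|F(z_k)+\eta_k\|^2.\tag{8}$$

*Step 1: the energy inequality.* Define the following sums over $0\le k<n$:
$$Q=\sum\beta_kq(z_k),\qquad W=\sum\beta_k\langle\eta_k,z_k\rangle,\qquad V=\sum\beta_k^2\|F(z_k)+\eta_k\|^2.$$
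In this range, $2/(3N)\le\mu\beta_k\le1/N$. Assumption 1 and the inequality $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ give
$$\sum_{k<n}\|z_k\|^2\le\tfrac32NQ,\qquad V\le\frac{3\kappa^2}{2N}Q+3V_0\le\tfrac32Q+3V_0.\tag{9}$$
Summing (8) with $y=0$ then yields
$$\|z_n\|^2+\tfrac12Q\le2|W|+3V_0.\tag{10}$$

*Step 2: dyadic decomposition of $W$.* Extend the trajectory by $z_s=0$ for $s<0$ and $z_s=z_n$ for $s>n$. Let $\mathcal P_h$ be the set of integer pairs $(s,k)$ with $0\le k<n$ and $s\le k<s+h$. Put
$$X_h^2=\frac1h\sum_{s\in\mathbb Z}\|z_{s+h}-z_s\|^2,\qquad W_h=\frac1h\sum_{(s,k)\in\mathcal P_h}\beta_k\langle\eta_k,z_k-z_s\rangle,$$
and let $X=\max\{X_1,X_2,X_4,\dots,X_M\}$.

Each $k$ occurs in exactly $h$ pairs, and $S_{s,2h}=S_{s,h}+S_{s+h,h}$. Therefore
$$W-W_h=\frac1h\sum_{s=0}^{n-1}\langle S_{s,h},z_s\rangle,\qquad W_{2h}-W_h=\frac1{2h}\sum_{s=0}^{n-1}\langle S_{s,h},z_s-z_{s-h}\rangle.$$
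By Cauchy–Schwarz, $|W_{2h}-W_h|\le\frac12Z_hX_h$. Since $W_1=0$, it follows that
$$|W_h|\le\tfrac12ZX\qquad(h=1,2,4,\dots,M).\tag{11}$$
Cauchy–Schwarz and (9) also give $|W-W_M|\le Z\sqrt{3NQ/(2M)}$. Substituting into (10),
$$\|z_n\|^2+\tfrac12Q\le ZX+Z\sqrt{6NQ/M}+3V_0.\tag{12}$$

*Step 3: part a).* Apply (8) with $y=z_s$, and bound its first term by Lemma 3. Sum over $\mathcal P_h$ and divide by $h$. The left-hand side telescopes to $X_h^2$. On the right, $q(z_s)=0$ for $s<0$, and $\beta_k\le\beta_s$ for $0\le s\le k$. Hence
$$X_h^2\le4\chi Q+2|W_h|+V.$$
By (11), $X^2\le4\chi Q+ZX+V$. Together with (9), this gives $X^2\le11\chi Q+Z^2+6V_0$, and so
$$ZX\le Z\sqrt{11\chi Q}+Z^2+Z\sqrt{6V_0}.$$
Insert this into (12). Absorb the two terms containing $\sqrt Q$ by means of $a\sqrt Q\le Q/4+a^2$, and use $2Z\sqrt{V_0}\le Z^2+V_0$. This proves a).

*Step 4: part b).* We have $\|z_{k+1}-z_k\|\le\beta_k\|F(z_k)+\eta_k\|$. Cauchy–Schwarz then gives $X_h^2\le hV$. By (9),
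$$X^2\le\frac{3\kappa^2M}{2N}Q+3MV_0.$$
Insert this into (12) and absorb the terms containing $\sqrt Q$ as before. $\blacksquare$

### E. Proof for Lemma 5

Let $m$ be the largest index with $\bar s:=\tau_K-\tau_m\ge1$. Then $\bar s\le2$. By (5), the numbers $a_k=\mu\beta_k$ lie in $[1/N,3/N]$ for $m\le k<K$. For $0\le k<K$, put
$$s_k=\max(\tau_{k+1}-\tau_m,0),\qquad v_k=\big(s_ke^{-\mathrm ijs_k}\big)_{j=0}^{\ell-1}\in\mathbb C^\ell\cong\mathbb R^{2\ell}.$$
Let $\Gamma$ be the $K\times K$ matrix with entries $\sigma^2(1+|k-l|)^{-\delta}$.

*Step 1: the Gram matrix of $(v_k)$ is dominated by a multiple of $\Gamma$.* Fix a unit vector $w\in\mathbb C^\ell$. Set $f(s)=s\sum_j\bar w_je^{-\mathrm ijs}$, $f_k=f(s_k)$ and $f_{-1}=0$. Parseval's identity on $[0,2\pi]$ gives $\int_0^2|f|^2\le C$ and $\int_0^2|f'|^2\le C\ell^2$.

We have $f_k=0$ for $k<m$. For $k\ge m$, with integrals taken over $[s_k-a_k,s_k]$,
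$$|f_k-f_{k-1}|^2\le a_k\int|f'|^2,\qquad|f_k|^2\le\frac2{a_k}\int|f|^2+2a_k\int|f'|^2.$$
These intervals partition $[0,\bar s]$. Thus $\sum_k|f_k-f_{k-1}|^2\le C\ell^2/N$ and $\sum_k|f_k|^2\le CN$.

Take $\lambda\in[\ell/N,2\ell/N]$ and $\rho=e^{-\lambda}$. Since $\lambda\le2/25$, we have $1-\rho\le\lambda\le1-\rho^2$. Let $U_k=\rho U_{k-1}+\sqrt{1-\rho^2}\,\zeta_k$ be a stationary AR(1) process with independent standard Gaussian $\zeta_k$, and put
$$Y=\sum_{k=0}^{K-1}\frac{f_k-\rho f_{k-1}}{\sqrt{1-\rho^2}}\,\zeta_k.$$
Then $\mathbb E[U_kY]=f_k$, and $\mathbb E|Y|^2\le C\lambda^{-1}(\ell^2/N+\lambda^2N)\le C\ell$. For every $b\in\mathbb R^K$, Cauchy–Schwarz gives
$$\Big|\sum_kb_kf_k\Big|^2\le C\ell\sum_{k,l}b_kb_le^{-\lambda|k-l|}.$$

Take the supremum over $w$, and integrate over $\lambda\in[\ell/N,2\ell/N]$ against the Gamma law in (3). This interval has mass at least $c_\delta(\ell/N)^\delta$, and the quadratic form on the right is nonnegative for all other $\lambda>0$. We obtain
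$$\alpha^2\Big\|\sum_kb_kv_k\Big\|^2\le b^\top\Gamma b,\qquad\text{where }\ \alpha^2=c_\delta\frac{\sigma^2}\ell\Big(\frac\ell N\Big)^\delta.$$
We may take $c_\delta\le1/64$ here.

*Step 2: the instance.* By Step 1, $\Gamma$ minus the real Gram matrix of $(\alpha v_k)$ is positive semidefinite. It is therefore the Gram matrix of some vectors $v_k'\in\mathbb R^K$. Set $\xi_k=(\alpha v_k,v_k')$, so that $(\xi_k)$ has Gram matrix $\Gamma$. Let $A$ multiply the $j$-th complex coordinate by $\mathrm ij\mu$ and vanish on $\mathbb R^K$.

*Step 3: resonance.* The $j$-th complex coordinate of $u_K$ is
$$u_K^j=-\frac\alpha\mu\sum_{k=m}^{K-1}a_ks_ke^{-\mathrm ijs_k}\prod_{l=k+1}^{K-1}\big(1-a_l(2+\mathrm ij)\big).$$
For $m\le l<K$ we have $a_l|2+\mathrm ij|\le6\ell/N\le\frac12$. The squares of these numbers sum to at most $24\ell^2/N\le1$. Since $|\log(1-z)+z|\le|z|^2$ for $|z|\le\frac12$,
$$\prod_{l=k+1}^{K-1}\big(1-a_l(2+\mathrm ij)\big)=e^{-(2+\mathrm ij)(\bar s-s_k)}e^{\epsilon_{k,j}},\qquad|\epsilon_{k,j}|\le1.\tag{13}$$

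Apart from the factors $e^{\epsilon_{k,j}}$, all summands have the common phase $e^{-\mathrm ij\bar s}$. Moreover, $\operatorname{Re}e^{\epsilon_{k,j}}\ge e^{-1}\cos1$ and $\sum_ka_ks_k\ge\bar s^2/2\ge\frac12$. Hence $|u_K^j|\ge\frac12e^{-5}\cos(1)\,\alpha/\mu$. Summing the squares over $j$ proves the first claim.

For the second claim, note that $|1-a_l(2+\mathrm ij)|\le1$ for $m\le l<K$, because $a_l|2+\mathrm ij|^2\le4$. So $|u_k^j|\le4\alpha/\mu$ for all $k\le K$. The complex part of $(\mu I+A)u_k$ therefore has norm at most $4\ell^{3/2}\alpha\le\frac\sigma2\ell(\ell/N)^{\delta/2}$.

The remaining part of $u_k$ obeys $u'_{k+1}=(1-2a_k)u'_k-\beta_kv'_k$, with $\|v'_k\|\le\sigma$ and $a_k\le1/25$. By induction, $\mu\|u'_k\|\le\sigma/2$. $\blacksquare$

### F. Proof for Lemma 6

Put $\omega=1/(8\ell)$, $t_0=e^{-1/\omega}$ and $\varepsilon=1/\lceil3/t_0^2\rceil$.

*Step 1: the isometries.* For each signed permutation matrix $O$ of size $d_0$, choose an orthonormal basis $\mathcal B_O$ of $\mathbb R^n$, in such a way that vectors from different bases satisfy $|\langle b,b'\rangle|\le\varepsilon$. Independent uniformly random bases achieve this with positive probability when $n$ is large. Indeed, each pair fails with probability at most $2e^{-n\varepsilon^2/2}$, and there are $\mathcal O(n^2)$ pairs.

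For $\iota=(O,b)$ with $b\in\mathcal B_O$, define $P_\iota u=Ou\otimes b\in\mathbb R^d$, where $d=d_0n$. Let $P=\pm P_\iota$, with $\iota$ uniform and an independent fair sign. We have $\mathbb E[bb^\top\mid O]=I/n$ and $\mathbb E[Ouv^\top O^\top]=\langle u,v\rangle I/d_0$. The two moment identities follow.

For $\iota\ne\iota'$ we have $\|P_\iota^\top P_{\iota'}\|\le\varepsilon$. If $|\mathcal I|\le1/\varepsilon$, the block row $(P_\iota)_{\iota\in\mathcal I}$ thus has squared norm at most $1+|\mathcal I|\varepsilon\le2$. Consequently, for any matrices $B_\iota$,
$$\Big\|\sum_{\iota\in\mathcal I}P_\iota B_\iota P_\iota^\top\Big\|\le2\max_\iota\|B_\iota\|.\tag{14}$$

For $x\ne0$, let $\mathcal I(x)=\{\iota:\|P_\iota^\top x\|>t_0\|x\|\}$. This set has fewer than $1/\varepsilon$ elements. Otherwise, a subset of size $1/\varepsilon$ would give $\sum\|P_\iota^\top x\|^2>3\|x\|^2$, contradicting (14).

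*Step 2: the operator.* Let $\phi(t)=\max(1+\omega\log t,0)$, with $\phi(0)=0$. Define $F(0)=0$ and
$$F(x)=2\mu x+\sum_\iota\phi_\iota(x)\,P_\iota AP_\iota^\top x,\qquad\phi_\iota(x)=\phi\big(\|P_\iota^\top x\|/\|x\|\big)\in[0,1].$$
Only indices in $\mathcal I(x)$ contribute. At $x=P_\iota u\neq0$, the only such index is $\iota$, because $\varepsilon\le t_0$. There $\phi_\iota(x)=1$, which proves $F(Pu)=P(2\mu I+A)u$.

The map $F$ is homogeneous of degree one and Lipschitz on the unit sphere, so it is Lipschitz. Write $u_\iota=P_\iota^\top x$. For almost every $x$, with sums over $\mathcal I(x)$,
$$DF(x)=2\mu I+\sum\phi_\iota P_\iota AP_\iota^\top+\omega\sum P_\iota\frac{Au_\iota u_\iota^\top}{\|u_\iota\|^2}P_\iota^\top-\omega\Big(\sum P_\iota AP_\iota^\top\Big)\frac{xx^\top}{\|x\|^2}.$$
The first sum is skew-symmetric, and by (14) its norm is at most $2\ell\mu$. The last two terms have total norm at most $4\omega\ell\mu=\mu/2$.

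Thus, almost everywhere, $\|DF\|\le5\ell\mu$ and the symmetric part of $DF$ is at least $\frac32\mu I$. Mollifying and integrating along segments gives the Lipschitz and monotonicity bounds. $\blacksquare$

## Appendix B. Proofs for Theorems 1, 2 and 3

### A. Proof for Theorem 1

Let $1\le n\le N_m$. Iterating the second inequality in (4) gives
$$\|y^m_{m+n}-x^*\|\le e^{-(\tau_{m+n}-\tau_m)/2}\|x_m-x^*\|+G\beta_m\sqrt n.$$
Combine this with Lemma 2. The numbers $e_k=\|x_k-x^*\|_p$ then satisfy the hypothesis of Lemma 1 with $b(N)=C_p\mu^{-1}N^{1/r-1}\Theta(N)$. Since $r\le2$, the function $\sqrt N\,b(N)$ is nondecreasing, and the theorem follows. $\blacksquare$

### B. Proof for Theorem 2

Fix $m$, put $N=N_m$, and let $1\le n\le N$. Let $z_n$ be the result of $n$ steps of (1) started from $x^*$ at time $m$, with the same noise. The noise cancels when the two trajectories are compared, so (4) gives
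$$\|x_{m+n}-z_n\|\le e^{-(\tau_{m+n}-\tau_m)/2}\|x_m-x^*\|+\frac G{\mu\sqrt N}.\tag{15}$$

We apply Lemma 4 to this epoch. The stepsizes are nonincreasing, so summation by parts and Assumption 4 give $\|S_{s,h}\|_p\le\beta_m\sigma h^{1-\delta/2}$. The triangle inequality in $L^{p/2}$ gives $\|Z_h\|_p^2\le\sigma^2h^{1-\delta}/(\mu^2N)$. Because $\delta<1$, the sum over dyadic $h$ is geometric. Hence
$$\|Z\|_p^2\le C_\delta\frac{\sigma^2M^{1-\delta}}{\mu^2N},\qquad\|V_0\|_{p/2}\le\frac{\sigma^2+G^2}{\mu^2N}.$$

*Part a).* If $\chi\le N$, choose the power of two $M$ with $N/(2\chi)<M\le N/\chi$. Lemma 4a) gives
$$\mu^2\|z_n-x^*\|_p^2\le C_\delta\big[\sigma^2(\chi/N)^\delta+G^2/N\big].$$
If $\chi>N$, the same bound follows from Lemma 4b) with $M=1$, since $\kappa^2\le N$.

*Part b).* Let $M$ be the largest power of two not exceeding $\min\{N/\kappa,N^{2/(2+\delta)}\}$. Then $\kappa^2M/N\le N/M$. Lemma 4b) and Hölder's inequality give
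$$\mu^2\|z_n-x^*\|_p^2\le C_\delta\Big[\frac{\sigma^2}{M^\delta}+(\sigma+G)^2\frac{M^{1-\delta/2}}N\Big]\le C_\delta\Big[\sigma^2\Big(\frac\kappa N\Big)^\delta+\frac{(\sigma+G)^2}{N^{2\delta/(2+\delta)}}\Big].$$

In both cases, take square roots and add (15). The resulting function $b(N)$ is a nonnegative combination of powers $N^{-a}$ with $a\le\frac12$, so Lemma 1 completes the proof. $\blacksquare$

### C. Proof for Theorem 3

Write $N=N_K$, so that $N\ge\kappa^2\ge25$. Given $\ell$, take $A$ and $(\xi_k)$ from Lemma 5, and take $F$ and $P$ from Lemma 6. Set $\eta_k=P\xi_k$ for $k<K$. These vectors are centered and satisfy (2).

To extend the noise to all times, take an independent centered Gaussian process with covariance (2). It exists by (3). Each of its terms from time $K$ on is a linear function of the first $K$ terms plus a residual independent of them. Substitute $\eta_0,\dots,\eta_{K-1}$ for those first $K$ terms. All means and covariances are preserved.

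By induction, $x_k=Pu_k$ for $k\le K$. Hence, almost surely,
$$\|x_K\|^2\ge c_\delta(\sigma/\mu)^2(\ell/N)^\delta.\tag{16}$$

*Part a).* Take $\ell=1$. The constructions then give $A=0$ and $F(x)=2\mu x$.

*Part b).* Take $\ell=\lfloor\kappa/5\rfloor\ge\kappa/10$. Then $25\ell^2\le N$, and $F$ is $L$-Lipschitz.

*Part c).* Take $\ell=\max\{1,\lfloor N^{\delta/(2+\delta)}/5\rfloor\}$. Then $25\ell^2\le N$, the bound (16) has the required order, and $\ell(\ell/N)^{\delta/2}\le1$. Put $B=F-\mu I$. Lemma 5 gives $\|B(x_k)\|\le\sigma$ for $k\le K$. It remains to truncate $B$ without changing these values.

A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [19, Theorem 2.3.3]. As $B$ is strongly monotone and Lipschitz, it is a bijection, and its inverse has the same two properties. For each $x$, let $\tilde B(x)$ be the unique $v$ with $\|v\|\le\sigma$ such that
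$$\langle B^{-1}(v)-x,\ w-v\rangle\ge0\qquad\text{whenever }\|w\|\le\sigma.$$

Adding these inequalities for $v=\tilde B(x)$ and $v'=\tilde B(x')$ gives
$$\langle x-x',v-v'\rangle\ge\langle B^{-1}(v)-B^{-1}(v'),v-v'\rangle.$$
So $\tilde B$ is monotone and continuous. It agrees with $B$ wherever $\|B\|\le\sigma$.

The operator $\tilde F=\mu I+\tilde B$ is $\mu$-strongly monotone, vanishes at $0$, and satisfies
$$\|\tilde F(x)-\tilde F(y)\|^2\le2\mu^2\|x-y\|^2+8\sigma^2.$$
It therefore satisfies Assumption 1 with $G=3\sigma$, and it generates the same iterates as $F$ up to time $K$. $\blacksquare$

*Examples for Remark 1.* In the setting of Theorem 3, take $F(x)=2\mu x$ on $\mathbb R$. Let the noise vanish outside the window $m\le k<K$ from the proof of Lemma 5, which has between $N/3$ and $2N$ steps. By (13) with $j=0$, $-x_K$ is a weighted sum of the $\eta_k$ with positive weights of order $1/(\mu N)$.

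For the first claim, let the $\eta_k$ in the window be independent, equal to each of $\pm\sigma N^{1/p}$ with probability $1/(2N)$, and zero otherwise. With probability bounded below, exactly one of them is nonzero, and then $|x_K|$ has order $\sigma N^{1/p-1}/\mu$.

For the second claim, let $\eta_k=\pm\sigma(1+2N)^{H-1}$ throughout the window, with one common fair sign. In the natural filtration, the conditional means vanish for $n>2N$, so Assumption 3 holds with $\theta_n=\sigma(1+n)^{H-1}$. The error $|x_K|$ has order $\sigma N^{H-1}/\mu$.

## Appendix C. Auxiliary Lemma

We record a standard smoothness property of $L^p$.

**Lemma 7.** *Let $1<p<\infty$, $r=\min(p,2)$ and $p'=p/(p-1)$. For a random vector $X\in L^p$, put $J(X)=\|X\|_p^{r-p}\|X\|^{p-2}X$, with value $0$ where $X=0$. Then*
$$\|J(X)-J(Y)\|_{p'}\le C_p\|X-Y\|_p^{r-1},$$
$$\|X+Y\|_p^r\le\|X\|_p^r+r\,\mathbb E\langle J(X),Y\rangle+C_p\|Y\|_p^r.$$
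*For $p\le2$, one may take $C_p=4$.*

*Proof.* Let $j(a)=\|a\|^{p-2}a$. For $p\le2$, we claim that $\|j(a)-j(b)\|\le4\|a-b\|^{p-1}$. If $\max(\|a\|,\|b\|)\le2\|a-b\|$, this follows from the triangle inequality. Otherwise, the segment $[a,b]$ stays at distance at least $\|a-b\|$ from the origin, so $\|Dj\|\le\|a-b\|^{p-2}$ on it. Taking $L^{p'}$ norms gives the first inequality.

For $p>2$, we have $\|j(a)-j(b)\|\le(p-1)(\|a\|+\|b\|)^{p-2}\|a-b\|$. By Hölder's inequality, $J$ is Lipschitz from the unit sphere of $L^p$ to $L^{p'}$. It is homogeneous of degree one with $\|J(X)\|_{p'}=\|X\|_p$, so it is Lipschitz on all of $L^p$.

Finally, $t\mapsto\|X+tY\|_p^r$ has derivative $r\,\mathbb E\langle J(X+tY),Y\rangle$. Integrating over $[0,1]$ and applying the first inequality gives the second. $\blacksquare$
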